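\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Computable and Cram\'er--Rao Optimal Error Bounds for $T_2$ Quantification by Physics-Informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A physics-informed neural network (PINN) can estimate the relaxation time $T_2$ from one magnetic resonance scan. The existing bound on its error contains the unknown noise and the noiseless signal, and it does not tend to zero as echoes are added. We prove two bounds that use only the magnitude data, the trained network and the noise level. Both hold with any prescribed probability $1-\alpha$ under Rician or noncentral chi noise, for every network, echo schedule and signal-to-noise ratio (SNR). The first is a closed formula in the residuals. The second determines the relative error up to a margin asymptotic to $z_{\alpha/2}$ Cram\'er--Rao standard deviations, and we prove that this constant cannot be lowered. The asymptotics hold uniformly in the number of echoes, the number of coils and the SNR, which may even tend to zero. If the echo train spans a bounded multiple of $T_2$, the optimal constant is reached in every regime in which any valid bound can tend to zero. We also bound the generalization error and extend the theory to several decay parameters. Validity, though not optimality, is extended to an unknown noise level.
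\end{abstract}

\section{Introduction}

The relaxation time $T_2$ of the myocardium rises with edema, so $T_2$ maps from magnetic resonance imaging (MRI) are used to locate acute injury. The true value is never available in a patient. An error estimate is therefore useful only if it can be evaluated from the scan.

Physics-informed neural networks (PINN) \cite{raissi} fit a signal and the coefficients of its differential equation together. Zhang et al.\ \cite{zhang} applied them to the Bloch equation and bounded the relative error of the estimate $\hat T_2$. In the $l_1$ form used in their experiments, their Theorem 2 reads
\begin{equation}\label{old}
\frac{|T_2-\hat T_2|}{T_2}\le
\frac{\text{residual terms}+\mathcal I_{No}+\hat T_2|\triangle\zeta|+\text{quadrature terms}}{\mathcal I_M-\text{quadrature term}} .
\end{equation}
Here $\mathcal I_{No}$ and $\mathcal I_M$ are the discrete norms of the noise $\zeta$ and of the noiseless signal, and $\triangle\zeta$ is the range of the noise. None of these is observed. The noise enters through its absolute value, so it does not average out. No lower bound is given, and problems with several parameters are left open.

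Other residual-based estimates for PINN concern the solution rather than an unknown coefficient \cite{mishra,hillebrecht}. McShannon and Dietrich \cite{mcshannon} audit the coefficient encoded in a trained network, with an empirically calibrated test. The closest statistical result is that of Atchad\'e and Mukherjee \cite{atchade}. For a wide class of equations they debias the network estimate and prove $\sqrt n$ asymptotic normality under additive noise and random sampling points. A limit theorem of this kind does not certify a scan with three echoes, and the noise in a magnitude image is not additive and centered.

For additive Gaussian noise, exact confidence limits in nonlinear regression are classical \cite{williams,halperin}. They rely on a projection that removes the amplitude, and this device fails for magnitude data. For such data, maximum likelihood \cite{sijbers}, its expansion at high signal-to-noise ratio (SNR) \cite{carmichael} and quasi-likelihood \cite{polzehl} have been studied. Finite-sample theory is available for self-concordant convex losses \cite{bach,liu}, but the negative Rician log-likelihood is not convex in the decay parameters. We know of no earlier bound for magnitude data that is both valid in finite samples and optimal across SNR regimes.

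This paper gives such a bound. Theorem \ref{main} replaces (\ref{old}) by a closed formula in observed quantities, with no prior range for the amplitude or for $T_2$. Theorem \ref{sharp} refines it to a two-sided bound with the Cram\'er--Rao constant, and Theorem \ref{lower} shows that this constant is optimal. We assume the law of the noise where (\ref{old}) uses its realization, so our bounds hold with a prescribed probability.

Several tools are borrowed. Squaring the magnitudes to remove the noise floor is the power-image method \cite{miller}. Deducing a small error from a small gradient follows Bach \cite{bach} and Kuchibhotla \cite{kuchibhotla}. Maximizing an exact quantile over a preliminary confidence set adapts an idea of Berger and Boos \cite{berger}. The contiguity and testing arguments are those of Le Cam's theory \cite{lecam}. The two estimates specific to this work are (\ref{self}), which removes the unknown noise variance without any prior localization, and (\ref{hess}), which controls the likelihood uniformly over all SNRs and coil numbers.

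\section{Proposed Method}

We first fix the measurement model and the network, and then derive the closed-form bound.

\subsection{Bloch equation}

The transverse magnetization of a pixel solves $dM_\perp/dt+M_\perp/T_2=0$, so $M_\perp(t)=M_0e^{-t/T_2}$ with $M_0,T_2>0$. The echo times are $t_1\le\dots\le t_S$. We assume $\Delta=t_S-t_1>0$ and put $\tau_s=(t_s-t_1)/\Delta$. The data are the magnitudes
\[
y_s=|M_\perp(t_s)\,\omega_s+\sigma\xi_s|,\qquad s=1,\dots,S .
\]
The $\omega_s$ are fixed unit vectors of $\R^\nu$, on which the law of $y_s$ does not depend, and the $\xi_s$ are independent standard Gaussian vectors. The case $\nu=1$ is real Gaussian noise with the sign discarded, $\nu=2$ is Rician noise, and $\nu=2N$ describes $N$ whitened coils. Both $\nu$ and $\sigma$ are known, except in Section \ref{unknown}.

Put $L=\nu/2$, $X_s=y_s^2/(2\sigma^2)$ and $g_s=(1,-2t_s)^T$. For $\theta=(a,\lambda)\in\R^2$ let $\mu_s(\theta)=e^{g_s\cdot\theta}$. The true parameter is $\theta^*=(\log(M_0^2/2\sigma^2),\,1/T_2)$, and
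\begin{equation}\label{rel}
\frac{|T_2-\hat T_2|}{T_2}=|1-\hat T_2\lambda^*| .
\end{equation}
For any $\theta\in\R^2$, let $\PP_\theta$ be the law under which the $2X_s$ are independent noncentral $\chi^2_\nu$ variables with noncentralities $2\mu_s(\theta)$. The data have law $\PP_{\theta^*}$. A single such variable satisfies
\begin{equation}\label{mgf}
\E e^{rX}=(1-r)^{-L}e^{\mu r/(1-r)}\ \ (r<1),\qquad \E X=L+\mu,\qquad \Var X=L+2\mu .
\end{equation}
We write $|\delta|_A=(\delta^TA\delta)^{1/2}$ and $|\delta|_\infty=\max_s|g_s\cdot\delta|$.

\subsection{PINN for $T_2$ mapping}

Training returns a $C^1$ function $\mathcal N$ with $\mathcal N(t_1)>0$ and a number $\hat T_2>0$. We assume nothing about the architecture, the loss or the optimizer. As in \cite{zhang}, the residuals are
\[
\mathcal R_d(t)=\mathcal N'(t)+\mathcal N(t)/\hat T_2,\qquad \mathcal R_s(t_s)=\mathcal N(t_s)-y_s .
\]
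Let $\hat M(t)=\mathcal N(t_1)e^{-(t-t_1)/\hat T_2}$, and let $\hat\theta$ be the parameter of this curve. Variation of constants gives
\begin{equation}\label{duhamel}
\mathcal D(t):=\int_{t_1}^te^{-(t-r)/\hat T_2}\mathcal R_d(r)\,dr=\mathcal N(t)-\hat M(t).
\end{equation}
Thus the integrated physical residual is known without quadrature, and
\[
X_s-\mu_s(\hat\theta)=\frac{(\mathcal D(t_s)-\mathcal R_s(t_s))(y_s+\hat M(t_s))}{2\sigma^2}.
\]

\subsection{Theoretical analysis}

\begin{definition}[Valid bound]
Fix $\alpha\in(0,1)$. A quantity $B\in[0,\infty]$ computed from the data and the network is a \emph{valid bound} if $\PP_{\theta^*}(|T_2-\hat T_2|/T_2\le B)\ge1-\alpha$ for all $M_0,T_2>0$.
\end{definition}

Echoes near the noise floor should receive little weight, but we do not know in advance which they are. We therefore use a countable family of weights.

\begin{definition}[Weights]
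The family $\mathcal W$ is indexed by the integers $0\le m\le n$, with
\[
w_s\propto\min\{1,e^{m-n\tau_s}\},\qquad \pi_w=\frac1{(n+1)^2(n+2)},\qquad
\gamma_w(\alpha)=3\sqrt{\tfrac12\log\frac{18}{\alpha\pi_w}} .
\]
Note that $\sum_w\pi_w=1$. When $w$ is paired with a point $\theta$, it is scaled to the largest multiple for which
\begin{equation}\label{scale}
w_s\le\frac{\mu_s(\theta)}{L+2\mu_s(\theta)}\quad\text{for all }s .
\end{equation}
\end{definition}

\begin{definition}[Weighted training error]
For a pair $(\theta,w)$, with $\mu_s=\mu_s(\theta)$, set
\begin{gather*}
H=\sum_sw_s\mu_sg_sg_s^T,\qquad U=\sum_sw_s(X_s-L-\mu_s)g_s,\\
\mathcal E=|U|_{H^{-1}},\qquad \eps=\max_s|g_s|_{H^{-1}},\qquad v_H=\sqrt{(H^{-1})_{22}} .
\end{gather*}
\end{definition}

These quantities are computed in $O(S)$ operations. By Cauchy--Schwarz, $|\delta|_\infty\le\eps|\delta|_H$ and $|\delta_2|\le v_H|\delta|_H$.

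\begin{Lemma}[Noise in all directions]\label{noise}
Fix $\theta^*\in\R^2$, a positive vector $w$ and $x>0$. Put $\mu_s^*=\mu_s(\theta^*)$, $Z=\sum_sw_s(X_s-L-\mu^*_s)g_s$ and
\[
p(\delta)=\Big(2x\sum_sw_s^2(g_s\cdot\delta)^2(L+2\mu_s^*)\Big)^{1/2}+x\max_sw_s|g_s\cdot\delta| .
\]
With probability at least $1-18e^{-x}$, we have $|\delta\cdot Z|\le\frac32p(\delta)$ for all $\delta\in\R^2$.
\end{Lemma}

\begin{proof}
By (\ref{mgf}), $\log\E e^{r(X-L-\mu)}\le(L+2\mu)r^2/(2(1-|r|))$ for $|r|<1$. If $\log\E e^{rW}\le Vr^2/(2(1-cr))$ for $0<r<1/c$, then $\PP(W>\sqrt{2Vx}+cx)\le e^{-x}$ \cite[Section 2.4]{blm}. Hence $\PP(\delta\cdot Z>p(\delta))\le e^{-x}$ for each $\delta$.

Let $K$ be the unit ball of the norm $p$. By Fubini's theorem, the fraction of the area of $K$ on which $\delta\cdot Z>1$ has expectation at most $e^{-x}$. Suppose that $\delta_0\cdot Z>3/2$ for some $\delta_0\in K$. Then $\delta\cdot Z>1$ on the set
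\[
\tfrac23\delta_0+\tfrac13\{\delta\in K:\delta\cdot Z\ge0\}\subset K,
\]
which has $1/18$ of the area of $K$. Markov's inequality and $K=-K$ finish the proof.
\end{proof}

\begin{theorem}[Computable error bound of $T_2$ estimation]\label{main}
For every $\theta^*\in\R^2$, the following holds with probability at least $1-\alpha$. Simultaneously for all pairs $(\theta,w)\in\R^2\times\mathcal W$ with $\eps(\mathcal E+2\gamma)<1$, where $\gamma=\gamma_w(\alpha)$,
\begin{equation}\label{ell}
|\theta^*-\theta|_H\le\rho:=\frac{\mathcal E+\gamma}{1-\eps(\mathcal E+2\gamma)} .
\end{equation}
In particular, for every network and every $w$ such that $(\hat\theta,w)$ meets this condition,
\begin{equation}\label{new}
\frac{|T_2-\hat T_2|}{T_2}\le\frac{\hat T_2\,v_H\,(\mathcal E+\gamma)}{1-\eps(\mathcal E+2\gamma)} .
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma \ref{noise} to each $w$ with $x=\log(18/(\alpha\pi_w))=2\gamma^2/9$. All the conclusions hold together with probability at least $1-\alpha$. They are homogeneous in $w$, so they hold for every scaling.

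On this event take any pair $(\theta,w)$ as in the statement, with $\theta\ne\theta^*$. Put $\delta=\theta^*-\theta$, $u_s=g_s\cdot\delta$ and $d=|\delta|_H$. Then $\mu^*_s=\mu_se^{u_s}$ and $|u_s|\le\eps d$. Since $u(e^u-1)\ge u^2/(1+|u|)$ for real $u$,
\begin{equation}\label{drift}
r:=\frac{\delta\cdot(U-Z)}d=\frac1d\sum_sw_s\mu_su_s(e^{u_s}-1)\ge\frac d{1+\eps d}.
\end{equation}
The same quantity $r$ controls the unknown variance. Indeed, (\ref{scale}) gives $w_s(L+2\mu_s)\le\mu_s$ and $2w_s\le1$, and $u_s(e^{u_s}-1)\ge0$. Therefore
\begin{align}
\sum_sw_s^2u_s^2(L+2\mu^*_s)&=\sum_sw_s^2u_s^2(L+2\mu_s)+\sum_s(2w_su_s)\,w_s\mu_su_s(e^{u_s}-1)\nonumber\\
&\le d^2(1+\eps r).\label{self}
\end{align}
Also $\max_sw_s|u_s|\le\eps d/2$. From $\delta\cdot U\le d\mathcal E$ and $|\delta\cdot Z|\le\frac32p(\delta)$ we obtain
\[
r\le\mathcal E+\gamma\sqrt{1+\eps r}+\frac{\eps\gamma^2}6\le\mathcal E+\gamma+\frac{\eps\gamma r}2+\frac{\eps\gamma^2}6 .
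\]
If $r\ge\gamma$, this implies $r(1-\eps\gamma)\le\mathcal E+\gamma$. If $r<\gamma$, that inequality is trivial. Together with (\ref{drift}) it gives $d(1-\eps\gamma)\le(\mathcal E+\gamma)(1+\eps d)$, which is (\ref{ell}). Finally, (\ref{new}) follows from (\ref{rel}) and $|\delta_2|\le v_Hd$.
\end{proof}

Three features of the theorem deserve comment.

1) The condition and the bound are both evaluated at the network output. The network and the weight may be chosen after seeing the data. If the condition fails, the bound is read as $+\infty$. One may then apply (\ref{ell}) at a better fitting point $\theta$ and use the triangle inequality.

2) The residuals enter $\mathcal E$ through signed sums, so their fluctuations can cancel. There is no quadrature term, and no smoothness of the noise is needed.

3) Inequality (\ref{drift}) uses no noise model. For arbitrary noise it gives the deterministic bound $\hat T_2v_Hr_0/(1-\eps r_0)$ on the relative error, where $r_0=\mathcal E+|Z|_{H^{-1}}$, provided $\eps r_0<1$. Here, too, the noise appears only through signed sums.

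\begin{Corollary}[Generalization error]
On the event of Theorem \ref{main}, for every pair $(\hat\theta,w)$ that meets its condition and every $t$ in the domain of $\mathcal N$,
\[
|M_\perp(t)-\mathcal N(t)|\le|\mathcal D(t)|+\hat M(t)\Big(\exp\big(\tfrac12\rho\,|(1,-2t)|_{H^{-1}}\big)-1\Big).
\]
\end{Corollary}

\begin{proof}
We have $M_\perp(t)=\hat M(t)\exp(\frac12(1,-2t)\cdot(\theta^*-\hat\theta))$. Apply (\ref{ell}) and (\ref{duhamel}).
\end{proof}

\section{Results}

This section determines how small a valid bound can be. We estimate the Fisher information, construct a bound with the optimal constant, prove the matching lower bound, and specialize to cardiac protocols.

\subsection{Information in magnitude data}

Let $\ell(\theta)$ be the log-likelihood, and let $i(\mu)$ be the Fisher information of one observation about $\log\mu$. Put
\[
I(\theta)=\sum_si(\mu_s)g_sg_s^T,\qquad v=\sqrt{(I^{-1})_{22}},\qquad \eps_I=\max_s|g_s|_{I^{-1}} .
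\]
Thus $v$ is the Cram\'er--Rao standard deviation for $1/T_2$ when $M_0$ is unknown. Write $i_s=i(\mu_s)$, and let $\bar t$ be the mean of the $t_s$ with weights $i_s$. Then
\[
v^{-2}=4\sum_si_s(t_s-\bar t)^2\le\Delta^2\sum_si_s,\qquad |g_s|^2_{I^{-1}}=\frac1{\sum_ji_j}+4v^2(t_s-\bar t)^2,
\]
so that
\begin{equation}\label{lev}
\eps_I\le\sqrt5\,\Delta v .
\end{equation}

The density of $X$ is $e^{-x-\mu}x^{L-1}F(\mu x)/\Gamma(L)$, where
\[
F(z)=\sum_{n\ge0}\frac{\Gamma(L)z^n}{n!\,\Gamma(L+n)}=\prod_{k\ge1}\Big(1+\frac z{b_k}\Big).
\]
Here $2\sqrt{b_k}$ are the positive zeros of the Bessel function of order $L-1$ \cite[Section 15.41]{watson}, and $\sum_k1/b_k=F'(0)=1/L$. Put $p_k=z/(z+b_k)$, $h(z)=\sum_kp_k$ and $J(z)=\sum_kp_k^2$. The score $\psi$ for $\eta=\log\mu$ satisfies
\begin{equation}\label{score}
\psi=h(\mu X)-\mu,\qquad \partial_\eta\psi=\psi-J(\mu X).
\end{equation}
The bounds $0\le J\le h\le z/L$ and (\ref{mgf}) justify differentiation under the integral. Hence $\E\psi=0$ and $i(\mu)=\Var h(\mu X)=\E J(\mu X)$. From $zh'=\sum p_k(1-p_k)$ and $zJ'=2\sum p_k^2(1-p_k)$ we get
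\begin{equation}\label{lip}
0<h'\le1/L,\qquad 0\le J'\le2h',\qquad zJ'\le2J .
\end{equation}

\begin{Lemma}[Information bounds]\label{info}
\begin{enumerate}
\item[(a)] $e^{-2|\delta|_\infty}I(\theta)\preceq I(\theta+\delta)\preceq e^{2|\delta|_\infty}I(\theta)$.
\item[(b)] $\mu^2/(L+2\mu)\le i(\mu)\le2\mu^2/(L+2\mu)$. In particular, $H\preceq I(\theta)$ for every pair $(\theta,w)$.
\item[(c)] If $\lambda\ge0$, some $w$ with $\pi_w\ge(2+2\Delta\lambda)^{-3}$ has $H\succeq I(\theta)/11$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We use the fact that a Markov kernel cannot increase Fisher information.

(a) Write $X=|G|^2/2$, where $G$ is Gaussian with identity covariance and a mean of length $\sqrt{2\mu}$. Let $0<c<1$ and let $\xi$ be an independent standard Gaussian vector. The variable $|\sqrt c\,G+\sqrt{1-c}\,\xi|^2/2$ has parameter $c\mu$, and its law given $G$ depends only on $X$. So $i$ is nondecreasing. Next, adding an independent compound Poisson variable with moment generating function $e^{\mu'r/(1-r)}$ changes $\mu$ to $\mu+\mu'$. So $i(\mu)/\mu^2$, the information about $\mu$, is nonincreasing. These two facts give (a).

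(b) The lower bound follows from $\operatorname{Cov}(\psi,X)=\mu$ and Cauchy--Schwarz. The information about $\log\mu$ in $G$ is $\mu/2$, so $i(\mu)\le\mu/2$. By (\ref{lip}), $i(\mu)/\mu^2\le(L+2\mu)/L^2$. Letting $\mu\to0$ and using monotonicity gives $i(\mu)\le\mu^2/L$ for all $\mu$. Finally, $\min(\mu/2,\mu^2/L)\le2\mu^2/(L+2\mu)$.

(c) Write $\log(2\mu_s/L)=A-C\tau_s$, where $C=2\Delta\lambda$. The right side of (\ref{scale}) is between $1/4$ and $1/2$ times $\min\{1,e^{A-C\tau_s}\}$. Replacing $A$ by the nearest point $A'$ of $[0,C]$ multiplies this last vector by a scalar. Take $m=\lfloor A'\rfloor$ and $n=\lfloor C\rfloor$. The logarithm of $\min\{1,e^{A'-C\tau_s}\}/\min\{1,e^{m-n\tau_s}\}$ lies between $0$ and $(A'-m)-(C-n)\tau_s$, so it varies with $s$ by at most $1$. After scaling, $w_s\ge\mu_s/(2e(L+2\mu_s))$. Now use (b) and $4e<11$.
\end{proof}

For the weight in (c), the term $v_H\gamma$ in (\ref{new}) is at most an absolute constant times $v(\hat\theta)\sqrt{\log((2+\Delta/\hat T_2)/\alpha)}$.

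From now on, limits are taken along an arbitrary sequence of problems. The number $S$, the echo times, $\nu$, $\sigma$ and $\theta^*$ may all vary, while $\alpha$ is fixed. Unless stated otherwise, $I$, $v$ and $\eps_I$ are evaluated at $\theta^*$.

\begin{Lemma}[Uniform likelihood expansion]\label{lan}
Suppose that $\eps_I\to0$. For every deterministic sequence $b\to0$,
\begin{equation}\label{hess}
\sup_{|\delta|_\infty\le b}\big\|I^{-1/2}\nabla^2\ell(\theta^*+\delta)I^{-1/2}+\mathrm{Id}\big\|=O_P(b+\eps_I).
\end{equation}
Moreover, $Y=I^{-1/2}\nabla\ell(\theta^*)$ converges in law to $N(0,\mathrm{Id})$. For every bounded sequence $f\in\R^2$, the law $\PP_{\theta^*+I^{-1/2}f}$ is contiguous to $\PP_{\theta^*}$, and its log-likelihood ratio is $\Lambda=f\cdot Y-|f|^2/2+o_P(1)$.
\end{Lemma}

\begin{proof}
Let $G_s=I^{-1/2}g_sg_s^TI^{-1/2}$, and let $\|\cdot\|$ be the Frobenius norm. Then $\sum i_sG_s=\mathrm{Id}$ and $\sum i_s\|G_s\|^2\le2\eps_I^2$. Let $\psi_s$ and $J_s$ be the values of $\psi$ and $J(\mu_sX_s)$ at $\theta^*$.

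By (\ref{lip}), shifting $\eta$ by $u$ changes $J$ by a factor between $e^{-2|u|}$ and $e^{2|u|}$. Solving the linear differential equation in (\ref{score}) shows that, for $|u|\le1$, the shifted value of $\partial_\eta\psi$ is $e^u\psi_s-(1+O(|u|))J_s$, with an absolute constant. With $u_s=g_s\cdot\delta$, the normalized Hessian is therefore
\[
\sum_se^{u_s}\psi_sG_s-\sum_s(1+O(b))J_sG_s .
\]
By (\ref{lip}), $J$ is a $2$-Lipschitz function of $h$, so $\Var J_s\le4i_s$. Hence $\E\|\sum J_sG_s-\mathrm{Id}\|^2\le8\eps_I^2$. The matrices $J_sG_s$ are positive semidefinite, so the second sum is $\mathrm{Id}+O_P(b+\eps_I)$ uniformly in $\delta$.

In the first sum, write $u_s=(1-\tau_s)u_1+\tau_su_S$ and expand the exponential. For $b\le1$, independence and $\E\psi_s=0$ give
\[
\E\sup_{|\delta|_\infty\le b}\Big\|\sum_se^{u_s}\psi_sG_s\Big\|\le\sum_{j,k\ge0}\frac1{j!\,k!}\,\E\Big\|\sum_s(1-\tau_s)^j\tau_s^k\psi_sG_s\Big\|\le\sqrt2e^2\eps_I .
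\]
This proves (\ref{hess}).

Since $|I^{-1/2}f|_\infty\le\eps_I|f|\to0$, Taylor's formula gives the expansion of $\Lambda$. The vector $Y$ is centered with identity covariance, so it is tight. By Lemma \ref{info}(a), the same expansion applies around $\theta'=\theta^*+I^{-1/2}f$, and it shows that $\Lambda$ is tight under $\PP_{\theta'}$ too. As $\E_{\theta^*}[e^\Lambda\mathbf 1_{\Lambda>R}]=\PP_{\theta'}(\Lambda>R)$, the variables $e^\Lambda$ are uniformly integrable under $\PP_{\theta^*}$. This gives contiguity. It also lets us pass to the limit in $\E e^\Lambda=1$: every subsequential limit $Y_\infty$ of $Y$ satisfies $\E e^{f\cdot Y_\infty}=e^{|f|^2/2}$ for all $f$. So $Y_\infty$ is standard Gaussian.
\end{proof}

\subsection{Error bound with the optimal constant}

We use Theorem \ref{main} to localize the parameter, and then maximize the likelihood in the certified region. Ties are broken by a fixed measurable rule.

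For each $w$, the equation $U=0$ has at most one root $\theta_w$. Indeed, its roots do not depend on the scaling of $w$, and for fixed $w$ the vector $U$ is the gradient of the strictly concave function
\begin{equation}\label{concave}
\theta\mapsto\sum_sw_s\big[(X_s-L)\,g_s\cdot\theta-\mu_s(\theta)\big].
\end{equation}
Let $\kappa$ be the minimum of $\eps(\theta_w,w)\gamma_w(\alpha/2)$ over the $w$ that have a root, and let $\bar\theta$ be a minimizing root. Put $\kappa=\infty$ if there is no root. Otherwise the minimum is attained: $\gamma_w\to\infty$ along $\mathcal W$, and at any root $2\le\eps^2\sum w_s\mu_s\le\eps^2\sum X_s/2$.

\begin{definition}[Calibrated margin]\label{margin}
If $\kappa\le1/4$, let $\mathcal C=\{\theta:|\theta-\bar\theta|_\infty\le\sqrt\kappa\}$, and let $\tilde\theta=(\tilde a,\tilde\lambda)$ maximize $\ell$ over $\mathcal C$. For $\theta=(a,\lambda)$ put
\[
\Xi_\theta=\begin{cases}|\tilde\lambda-\lambda|,&\kappa\le1/4,\ \theta\in\mathcal C,\\ \infty,&\kappa\le1/4,\ \theta\notin\mathcal C,\\ 0,&\kappa>1/4.\end{cases}
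\]
Let $q(\theta)$ be the smallest $(1-\alpha)$-quantile of $\Xi_\theta$ under $\PP_\theta$. The margin is $Q=\sup_{\theta\in\mathcal C}q(\theta)$. If $\kappa>1/4$, put $Q=\infty$ and $\tilde\lambda=0$.
\end{definition}

The function $q$ depends only on the protocol and can be approximated by simulation. Thus $Q$ involves no unknown quantity, although it has no closed form.

\begin{theorem}[Two-sided bound with the Cram\'er--Rao constant]\label{sharp}
For all $M_0,T_2>0$, with probability at least $1-\alpha$ and simultaneously for all networks,
\begin{equation}\label{two}
\left|\,\frac{|T_2-\hat T_2|}{T_2}-|1-\hat T_2\tilde\lambda|\,\right|\le\hat T_2Q .
\end{equation}
Let $\Phi$ be the standard normal distribution function and $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$. Along every sequence of problems with
\begin{equation}\label{cond}
\Delta^2v^2\log(2+\Delta/T_2)\to0,
\end{equation}
$Q/v\to z_{\alpha/2}$ in probability, and $(\tilde\lambda-\lambda^*)/v$ converges in law to $N(0,1)$.
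\end{theorem}

\begin{proof}
\emph{Validity.} Apply Theorem \ref{main} at level $\alpha/2$ to the minimizing pair, for which $\mathcal E=0$. On its event, $\kappa\le1/4$ implies $|\theta^*-\bar\theta|_\infty\le\kappa/(1-2\kappa)\le\sqrt\kappa$. So $\PP(\Xi_{\theta^*}=\infty)\le\alpha/2$, and $q(\theta^*)$ is finite. With probability at least $1-\alpha$ we have $\Xi_{\theta^*}\le q(\theta^*)$. Then either $\kappa>1/4$ and $Q=\infty$, or $\theta^*\in\mathcal C$ and $|\tilde\lambda-\lambda^*|\le q(\theta^*)\le Q$. Now (\ref{two}) follows from (\ref{rel}).

By Lemma \ref{info}(c) and (\ref{lev}), condition (\ref{cond}) implies that
\begin{equation}\label{cond2}
\eps(\theta^*,w)\,\gamma_w(\alpha/2)\to0\quad\text{for some deterministic sequence }w\in\mathcal W .
\end{equation}
We prove the limits for every sequence $\theta^*\in\R^2$ satisfying (\ref{cond2}). Since $H\preceq I$ and $\gamma_w\ge1$, such a sequence has $\eps_I\to0$.

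\emph{Step 1: $\kappa\to0$ in probability.} Consider the pair $(\theta^*,w)$ of (\ref{cond2}), and keep its scaling fixed. By (\ref{scale}), $U$ is centered with covariance at most $H$, so $\E\mathcal E^2\le2$. Fix $R>0$. If $|\delta|_H=R$, the inequality in (\ref{drift}) shows that the derivative of (\ref{concave}) at $\theta^*+\delta$ in the direction $\delta$ is at most $R\mathcal E-R^2/(1+\eps R)$. This is negative if $\eps R\le1$ and $\mathcal E<R/2$.

Hence, eventually and with probability at least $1-8/R^2$, the root exists and $|\theta_w-\theta^*|_\infty\le\eps R$. Moving from $\theta^*$ to $\theta_w$ changes each $\mu_s$, and the scaling of $w$, by a factor $1+o(1)$. So $\eps(\theta_w,w)\gamma_w\to0$ on this event. Since $R$ is arbitrary, $\kappa=o_P(1)$.

\emph{Step 2: the region $\mathcal C$.} For fixed $\beta\in(0,1)$, the ratio $\gamma_w(\beta)/\gamma_w(\alpha/2)$ is bounded over $\mathcal W$. Theorem \ref{main} at an arbitrarily small level $\beta$ therefore gives $|\bar\theta-\theta^*|_\infty=O_P(\kappa)$. By Lemma \ref{info}(a) and (b), $\kappa\ge(1-o_P(1))\eps_I$. Thus $|\bar\theta-\theta^*|_\infty$ and $\eps_I$ are both $o_P(\sqrt\kappa)$. Choose a deterministic $b\to0$ with $\PP(2\sqrt\kappa\le b)\to1$. For each fixed $R$, with probability tending to one,
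\[
\{\theta:|\theta-\theta^*|_I\le R\}\subset\mathcal C\subset\{\theta:|\theta-\theta^*|_\infty\le b\}.
\]

\emph{Step 3: the limit law.} By (\ref{hess}), with probability tending to one, $\ell$ is strictly concave on the largest of these sets. Uniformly on that set,
\[
I^{-1/2}\nabla\ell(\theta^*+I^{-1/2}f)=Y-f+o_P(1)|f| .
\]
When $|Y|<R/2$, it follows that $\ell$ has a stationary point with $|f|\le R$ and $f=Y+o_P(1)$. By concavity this point is $\tilde\theta$. Since $Y$ is tight, $I^{1/2}(\tilde\theta-\theta^*)=Y+o_P(1)$. So $(\tilde\lambda-\lambda^*)/v$ tends in law to $N(0,1)$, and $\Xi_{\theta^*}/v$ tends in law to its absolute value. Hence $q(\theta^*)/v\to z_{\alpha/2}$.

\emph{Step 4: the margin.} Let $\theta'$ be any deterministic sequence with $|\theta'-\theta^*|_\infty\le b$. It satisfies (\ref{cond2}) with the same $w$, and $v(\theta')/v\to1$ by Lemma \ref{info}(a). Steps 1--3, applied to $\theta'$, give $q(\theta')/v\to z_{\alpha/2}$. As the sequence $\theta'$ is arbitrary, this convergence is uniform on $|\theta'-\theta^*|_\infty\le b$. Step 2 then gives $Q/v\to z_{\alpha/2}$.
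\end{proof}

In particular, $|1-\hat T_2\tilde\lambda|+\hat T_2Q$ is a valid bound. On the event (\ref{two}) it exceeds the real error by at most $2\hat T_2Q$, however poorly the network is trained. Its first term disappears if $\hat T_2$ is corrected to $1/\tilde\lambda$, when $\tilde\lambda>0$. The second term is unavoidable, as we show next.

\subsection{Lower bound}

\begin{theorem}[Optimality]\label{lower}
For each problem in a sequence, let $\hat T_2>0$ be any estimator, possibly randomized, and let $B$ be a valid bound for it.
\begin{enumerate}
\item[(a)] If $\Delta v\to0$ and $0<c<z_{\alpha/2}$, then $\limsup\PP_{\theta^*}(B\le c\,\hat T_2v)<1$.
\item[(b)] Suppose that $\alpha<1/2$, that $\Delta/T_2$ stays bounded, and that $B\to0$ in probability. Then $T_2v\to0$, and so (\ref{cond}) holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta_0=I^{-1}(0,1)^T/v$. Its second coordinate is $v$, and $|\delta_0|_I=1$.

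(a) Suppose that the probability tends to one along a subsequence. Fix $d\in(2c,2z_{\alpha/2})$ and an integer $N$. For $0\le j\le N$, let $\PP_j$ be the law at $\theta^*+jd\delta_0$. Its rate is $\lambda_j=\lambda^*+jdv>0$. By (\ref{lev}) and the contiguity in Lemma \ref{lan}, $\PP_j(B\le c\hat T_2v)\to1$. Put
\[
e_j^+=\PP_j(1/\hat T_2\ge\lambda_j+dv/2),\qquad e_j^-=\PP_j(1/\hat T_2<\lambda_j-dv/2).
\]
Validity and (\ref{rel}) give $e_j^++e_j^-\le\alpha+o(1)$.

On the other hand, $e_j^++e_{j+1}^-$ is the total error of a test of $\PP_j$ against $\PP_{j+1}$. It is at least $\E_j\min(1,d\PP_{j+1}/d\PP_j)$. By Lemmas \ref{info}(a) and \ref{lan}, the logarithm of this ratio tends in law to $N(-d^2/2,d^2)$, so the expectation tends to $2\Phi(-d/2)$. Summing over $j<N$ gives $2N\Phi(-d/2)\le(N+1)\alpha$. Since $2\Phi(-d/2)>\alpha$, this fails for large $N$.

(b) Suppose that $\Delta/T_2\le K$ and $T_2v\ge v_0>0$ along a subsequence. For $r>0$ let $\theta'=\theta^*+r\delta_0/(T_2v)$, whose rate is $(1+r)\lambda^*$. Then $|\theta'-\theta^*|_I\le r/v_0$, and $|\theta'-\theta^*|_\infty\le\sqrt5Kr$ by (\ref{lev}). Integrate the derivative of the density along the segment, and apply Cauchy--Schwarz and Lemma \ref{info}(a). This bounds the total variation distance of the two laws by $V=re^{\sqrt5Kr}/(2v_0)$.

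Under $\PP_{\theta^*}$, the inequality $|1-\hat T_2\lambda|\le B$ therefore holds for both rates with probability at least $1-2\alpha-V$. This is positive for a small fixed $r$. The two inequalities together force $B\ge r/(2+r)$, which contradicts $B\to0$.
\end{proof}

Thus, for bounded $\Delta/T_2$ and $\alpha<1/2$, Theorem \ref{sharp} attains the best constant whenever a vanishing error bound exists at all.

\subsection{Cardiac protocols}

Take $S\ge2$ equally spaced echoes with $1/K\le\Delta/T_2\le K$, and let $\mathrm{SNR}=M_\perp(t_1)/\sigma$. Lemma \ref{info}(b) and the formula for $v^{-2}$ give
\[
T_2v\asymp\frac1{\sqrt S}\Big(\frac1{\mathrm{SNR}}+\frac{\sqrt\nu}{\mathrm{SNR}^2}\Big),
\]
with constants depending only on $K$. Condition (\ref{cond}) says that this quantity tends to zero. For fixed $\nu$, it covers three echoes with growing SNR, many echoes with fixed SNR, and $\mathrm{SNR}\to0$ with $S\cdot\mathrm{SNR}^4\to\infty$.

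To compare with (\ref{old}), fix the tissue, the noise and the time window, and let $S\to\infty$. When its denominator is positive, the right side of (\ref{old}) is at least $\sum_s|\zeta(t_s)|/\sum_sM_\perp(t_s)$. By the law of large numbers this stays away from zero in probability, even if $\hat T_2=T_2$. The bound of Theorem \ref{sharp} differs from the real error by only $O_P(\hat T_2S^{-1/2})$.

The closed formula is informative for short scans, although it is conservative. Take the echo times $30,60,90$ ms used in \cite{zhang}, with $\nu=2$, $\alpha=0.05$, $\hat T_2=60$ ms and $\hat M(t_1)/\sigma=316$ (50 dB). Constant weights give $\gamma\approx5.44$, $\eps\approx0.0135$ and $\hat T_2v_H\approx0.0079$. For $\mathcal E=1$, the bound (\ref{new}) is about $6.1\%$. The limiting margin $z_{\alpha/2}\hat T_2v$ at this point is about $1.6\%$.

\section{Discussion}

\subsection{Unknown noise level}\label{unknown}

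The noise level is usually measured separately. If it is not, three distinct echoes already give a valid bound. Assume $t_1<\dots<t_S$ and $n=\lfloor(S-1)/2\rfloor\ge1$. For $s=2,4,\dots,2n$ put $c_s=(t_{s+1}-t_s)/(t_{s+1}-t_{s-1})$, and for $\beta\in(0,1)$ define
\[
V=\sum_{s=2,4,\dots,2n}\big(y_s-y_{s-1}^{c_s}y_{s+1}^{1-c_s}\big)^2,\qquad
\bar\sigma^2=\frac{2V}{(\beta\,\Gamma(n/2+1))^{2/n}} .
\]

\begin{Corollary}
The supremum of the bound (\ref{new}) over all noise levels in $(0,\bar\sigma]$ bounds the relative error with probability at least $1-\alpha-\beta$.
\end{Corollary}

\begin{proof}
A set defined by one polynomial inequality of degree $d$ has Gaussian surface area at most $d/\sqrt{2\pi}$ \cite{kane}. Applied to balls, this shows that $y_s/\sigma$ has density at most $\sqrt{2/\pi}$. Condition on the odd echoes. The volume formula for an $n$-dimensional ball gives $\PP(V\le r^2\sigma^2)\le(2r^2)^{n/2}/\Gamma(n/2+1)$. So $\PP(\sigma>\bar\sigma)\le\beta$. Combine this with Theorem \ref{main} at the true $\sigma$.
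\end{proof}

We do not claim that this version is optimal.

\subsection{Extension of theory}

Zhang et al.\ ask for a theory with several unknown parameters. Our proofs provide one for the equation
\[
\frac{dM}{dt}+\Big(\sum_{l=1}^{k-1}\lambda_l\phi_l(t)\Big)M=0,
\]
where the $\phi_l$ are known and may differ between acquisitions. Joint $T_2$ and diffusion mapping has this form. After an affine rescaling of the integrals of the $\phi_l$, we have $\mu_s=e^{g_s\cdot\theta}$ with $\theta=(a,\lambda)\in\R^k$, $g_s=(1,-2\tau_s)$ and $\tau_s\in[0,1]^{k-1}$. Assume that the $g_s$ span $\R^k$. For $(m,n)\in\mathbb Z\times\mathbb Z^{k-1}$ take
\[
w_s\propto\min\{1,e^{m-n\cdot\tau_s}\},\qquad \pi_w=3^{-k}(1+|m|)^{-2}\prod_l(1+|n_l|)^{-2},
\]
so that $\sum_w\pi_w\le1$. Replace $18$ by $2\cdot3^k$ in $\gamma_w$.

\begin{theorem}[Several parameters]
With these changes, (\ref{ell}) holds simultaneously with probability at least $1-\alpha$. For each coordinate $\lambda_l$, Definition \ref{margin} gives an interval $\tilde\lambda_l\pm Q$ with coverage at least $1-\alpha$ on $\R^k$.

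Suppose also that $k$ is fixed and $\eps_I^2\log(2+|\lambda^*|)\to0$, and let $v$ be the Cram\'er--Rao standard deviation of $\lambda_l$. Then $Q/v\to z_{\alpha/2}$ in probability. For $c<z_{\alpha/2}$, no interval with this coverage has half-length at most $cv$ with probability tending to one.
\end{theorem}

\begin{proof}
Traces equal to $2$ become $k$. The dimension enters in three other places.

In Lemma \ref{noise}, the volume fraction becomes $1/(2\cdot3^k)$.

In Lemma \ref{info}(c), $C=2\lambda$ is a vector. Move $A$ to the nearest point of $[\min_sC\cdot\tau_s,\max_sC\cdot\tau_s]$, and round all $k$ coefficients to the nearest integers. This gives $H\succeq I/(4e^k)$ and $\log(1/\pi_w)=O(\log(2+|\lambda|))$. So the hypothesis implies (\ref{cond2}).

In Lemma \ref{lan}, take an Auerbach basis $\delta_1,\dots,\delta_k$ of $(\R^k,|\cdot|_\infty)$. This is a basis of unit vectors in which every vector of the unit ball has coordinates in $[-1,1]$. Expand $e^{u_s}$ in these coordinates. Since $|g_s\cdot\delta_l|\le1$, the bound $\sqrt2e^2\eps_I$ becomes $\sqrt ke^k\eps_I$.

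The proofs of Theorems \ref{main}, \ref{sharp} and \ref{lower}(a) then apply as written. In the last of these, the center and half-length of the interval replace $1/\hat T_2$ and $B/\hat T_2$.
\end{proof}

Signals whose logarithm is not linear in the parameters, such as sums of exponentials, are not covered.

\section{Conclusion}

The error of a PINN estimate of $T_2$ can be bounded from magnitude data, without knowing the true signal or the realized noise. One bound is a closed formula in the residuals. The other is two-sided and attains the optimal Cram\'er--Rao constant across all SNR regimes. Both are valid in finite samples and for every network. The results assume the exponential signal model and independent Gaussian channel noise, so they do not account for motion or stimulated echoes, and we have not tested them on scans. The optimal constant for an unknown noise level, and the weakest form of (\ref{cond}) when $\Delta/T_2$ is unbounded, remain open.

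\end{document}
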